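# Time-reversal symmetry of optimal control beyond linear forces: error bounds and a converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a particle dragged by a harmonic trap through a linear medium, Loos, Monter, Ginot and Bechinger showed that the mean work is minimal exactly when the protocol and the mean trajectory are symmetric under time reversal. We extend this criterion to nonlinear forces, make it quantitative, and prove a converse. We first consider uniformly convex traps of bounded curvature in passive linear media with solvent friction. At any displacement, the excess work is bounded above and below by the squared asymmetry of the mean trajectory and the mean *force*, up to an error proportional to the noise intensity. We then consider overdamped thermal motion in nonlinear media, with smooth confining potentials whose second and higher derivatives are bounded. For small displacements and protocols of small amplitude, a second two-sided bound holds up to fourth order in the displacement. Finally, we show in this thermal setting that every anharmonic trap breaks the symmetry of the optimal mean trajectory. This happens at first order in the displacement, for every duration and almost every direction.

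---

Microscopic machines have to complete their tasks in finite time and with little energy. The standard model of this conflict is a colloid carried through a fluid by a moving trap. For a harmonic trap in a viscous liquid, the cheapest protocol consists of two equal jumps joined by uniform motion [1]. Inertia adds impulses at both ends [2].

Loos, Monter, Ginot and Bechinger [3] identified the part of this structure that survives in media with memory. For linear generalized Langevin equations, a process is optimal if and only if the trap position and the mean particle position are both time-reversal symmetric. They also proposed the measured asymmetry as an objective for numerical optimization. Real traps and fluids are only approximately linear, and measured asymmetries are never exactly zero. It therefore matters whether the criterion is stable in both respects.

Less is known about nonlinear forces. Within the linear-response approximation to the work, optimal protocols are symmetric [4,5], and a related statement holds for work cumulants in weakly driven conformal field theories [6]. These results concern the protocol alone, and an approximate cost. For memory-free particles with nonlinear conservative interactions, Monter et al. [7] showed that optimal trajectories are straight at zero noise. A formal expansion led them to expect deviations at stronger noise. Symmetry breaking has also been reported for an active particle near a wall [8].

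Here we analyze the exact mean work of two classes of nonlinear models. For convex traps in passive linear media, we bound the excess work from both sides by an asymmetry, uniformly in the displacement and up to a noise term (Theorem 1). For overdamped nonlinear media at fixed temperature, we obtain such a bound under weak driving (Theorem 2). We then show that, within these classes, the original criterion requires a harmonic trap (Theorem 3). The quantity whose symmetry persists in both regimes is the mean force.

## I. Setup

A particle at $X\in\mathbb R^d$ is held by a trap $V(X-\lambda)$. The trap starts at $0$ and must be at $L$ at time $t_f$. A *protocol* is any bounded measurable function $\lambda$ on $(0,t_f)$, so jumps are allowed. By the first law, the mean work is

$$
W[\lambda]=\langle V(X_{t_f}-L)\rangle-\langle V(X_0)\rangle-\int_0^{t_f}\frac{d}{dt}\langle V(X_t-b)\rangle\Big|_{b=\lambda(t)}dt, \tag{1}
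$$

where the derivative is given by Itô's formula. For piecewise smooth protocols this is the usual $\int\dot\lambda\cdot\langle\partial_\lambda V\rangle\,dt$ plus the energy changes at the jumps. We put $W^*=\inf W$.

The mean trajectory and the mean trap force are

$$
x(t)=\langle X_t\rangle,\qquad F(t)=-\langle\nabla V(X_t-\lambda(t))\rangle .
$$

We always assume $x(0)=0$ and $\langle\nabla V(X_0)\rangle=0$. Write $\check g(t)=g^\vee(t)=g(t_f-t)$. A function $g$ is *symmetric* if

$$
g+\check g=g_f \quad\text{almost everywhere on }(0,t_f), \tag{2}
$$

where $g_f$ is its value after the final jump. Thus $\lambda_f=L$, $x_f=x(t_f)$ and $F_f=-\langle\nabla V(X_{t_f}-L)\rangle$. The norm and scalar product of $L^2(0,t_f)$ are denoted by $\|\cdot\|$ and $(\cdot,\cdot)$.

## II. Symmetry in anharmonic traps

We begin with the generalized Langevin equation

$$
m\ddot X+\gamma\dot X+\int_0^t\Gamma(t-s)\dot X(s)\,ds=-\nabla V(X-\lambda)+\eta+\sqrt{2\gamma\theta}\,\zeta , \tag{3}
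$$

under the following assumptions.

- The mass and solvent friction satisfy $m\ge0$ and $\gamma>0$.
- The kernel $\Gamma$ is $C^1$, takes values in the symmetric matrices, and is passive: $\iint v(t)\cdot\Gamma(|t-s|)v(s)\,ds\,dt\ge0$ for all $v$.
- The trap is $C^2$, with $0<\kappa_-\le\nabla^2V\le\kappa_+$.
- The noise $\zeta$ is standard white noise. The noise $\eta$ is any nonanticipating, zero-mean process that does not depend on the protocol. It includes the memory of times $t<0$.
- If $m>0$, then $\langle\dot X_0\rangle=0$.

No fluctuation-dissipation relation is required. In fixed units, the *noise intensity* $\epsilon$ is a common upper bound for $\theta$, $\langle|\eta(t)|^2\rangle$, $\langle|X_0|^2\rangle$ and, if $m>0$, $\langle|\dot X_0|^2\rangle$.

With the mean velocity $v=\dot x$ and the drag $F_d=F-m\dot v$, define

$$
A_1=\|v-\check v\|^2+\|F_d+\check F_d-F_f\|^2+m|v(t_f)|^2 . \tag{4}
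$$

This vanishes exactly when $x$ and $F$ are both symmetric. Indeed, symmetry of $x$ means $v=\check v$. In that case $mv(t_f)=mv(0)=0$, and the inertial terms cancel in $F+\check F$.

**Theorem 1.** *Under these assumptions there is a constant $C$, depending only on $d,m,\gamma,\Gamma,\kappa_+$ and $t_f$, such that for every displacement $L$ and every protocol*

$$
C^{-1}A_1-C\epsilon\;\le\;W-W^*\;\le\;CA_1+C\epsilon . \tag{5}
$$

*If $V$ is quadratic, the terms $C\epsilon$ can be omitted. In particular, if $V$ is quadratic or $\epsilon=0$, a protocol is optimal if and only if $x$ and $F$ are symmetric.*

In a harmonic trap $F=\kappa(\lambda-x)$, so the symmetry of any two of $\lambda,x,F$ implies that of the third. The criterion of Ref. [3] is then the case $A_1=0$ of Eq. (5). A remark in Appendix A covers its extension to singular kernels.

The proof follows Ref. [3] in expressing the work through the mean velocity. As in the memory-free argument of Ref. [7], the nonlinearity then enters through a boundary term. We bound the remaining fluctuation terms uniformly over all protocols and displacements, and we express the gradient of the work through the asymmetries.

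## III. Symmetry in nonlinear media

Equation (5) is informative when the work is large compared with the noise. We now turn to the opposite regime and allow the medium to be nonlinear too. Let $Z=(X,Y)$, where the bath variables $Y$ lie in $\mathbb R^n$ or on a flat torus. With $k_BT=1$, the dynamics is

$$
\dot Z=-M\nabla U_{\lambda(t)}(Z)+\sqrt{2M}\,\zeta,\qquad U_b=V(X-b)+H(Y). \tag{6}
$$

We assume the following.

- The mobility $M$ is a constant, symmetric, positive definite matrix.
- The potentials $V$ and $H$ are smooth, and each derivative of order at least two is bounded.
- Their Hessians are uniformly positive outside a ball. On the torus this is required only of $V$.
- The system starts in the equilibrium state $\pi\propto e^{-U_0}$.

Double-well traps are allowed, and $n=0$ describes a viscous liquid. For a bath particle at $X_b$ with friction $\gamma_b$, one takes $Y=X_b-X$ and

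$$
M=\begin{pmatrix}\gamma^{-1}&-\gamma^{-1}\\-\gamma^{-1}&\gamma^{-1}+\gamma_b^{-1}\end{pmatrix}.
$$

A quadratic $H$ gives the Maxwell fluid of Ref. [3]. A periodic $H$ gives the stochastic Prandtl–Tomlinson model of micellar solutions [9].

Write $\pi(O)$ for an equilibrium average. The observable that replaces the position is

$$
\xi(t)=\bar\kappa^{-1}\langle\nabla V(X_t)\rangle,\qquad \bar\kappa=\pi(\nabla^2V)>0 . \tag{7}
$$

It equals $x$ in a harmonic trap. In general $F=\bar\kappa(\lambda-\xi)$ to first order in the driving, so $\xi$ is the position one would infer from the force. Define

$$
A_2=\|\lambda+\check\lambda-L\|^2+\|\dot\xi-(\dot\xi)^\vee\|^2 . \tag{8}
$$

**Theorem 2.** *For the dynamics (6) and every $t_f>0$, there are $\delta,L_0,C>0$ such that the following holds for $|L|\le L_0$.*

*(a) Among all protocols there is an optimal one, $\lambda^*$, unique up to null sets. It satisfies $|\lambda^*|\le\delta$, and $C^{-1}|L|^2\le W^*\le C|L|^2$.*

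*(b) Every protocol with $|\lambda|\le\delta$ satisfies*

$$
C^{-1}A_2-C|L|^4\;\le\;W-W^*\;\le\;CA_2+C|L|^4 . \tag{9}
$$

*(c) Along the optimal process, $\lambda$, $\xi$ and $F$ satisfy Eq. (2) up to errors of norm at most $C|L|^2$.*

Thus, for a harmonic trap, the criterion of Ref. [3] remains valid to leading order in every medium of the form (6).

The proof is in Appendix B. Its starting point is the quadratic functional of Refs. [4,5]. An expansion alone does not suffice, because a protocol with small net displacement may still make large excursions. We exclude these using the entropy balance and a truncation.

## IV. The original symmetry requires a harmonic trap

Theorem 1 gives up the symmetry of $\lambda$, and Theorem 2 gives up that of $x$. Both losses are unavoidable.

**Theorem 3.** *Fix any duration $t_f>0$.*

*(a) In the setting of Theorem 1 with $m=0$ and $\epsilon=0$, the optimal protocol is symmetric for every $L$ if and only if $V$ is quadratic.*

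*(b) In the setting of Theorem 2, suppose that $V$ is not quadratic. There is a proper linear subspace $\mathcal N\subset\mathbb R^d$, equal to $\{0\}$ if $d=1$, with the following property. For each direction outside $\mathcal N$ there is $c>0$ such that, for all sufficiently small $L\ne0$ in that direction, the optimal mean trajectory obeys*

$$
\|x^*+\check x^*-x^*(t_f)\|\ge c|L| . \tag{10}
$$

*Moreover, every protocol with a symmetric mean trajectory costs $W\ge(1+c)W^*$.*

Consider a viscous or Maxwell fluid at positive temperature, with a trap as in Sec. III. By Theorems 1 and 3, the equivalence of Ref. [3] holds for all displacements at a given duration *if and only if* the trap is harmonic. Weak driving does not restore it, because thermal fluctuations probe the anharmonicity however small $L$ is. The table summarizes which quantities are symmetric along an optimal process.

| Setting | $\lambda$ | $x$ | $F$ |
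|---|---|---|---|
| Eq. (3), harmonic trap, any noise and $L$ | yes | yes | yes |
| Eq. (3), anharmonic trap, $m=\epsilon=0$ | fails for some $L$ | yes | yes |
| Eq. (6), harmonic trap, first order in $L$ | yes | yes | yes |
| Eq. (6), anharmonic trap, first order in $L$ | yes | fails for $L\notin\mathcal N$ | yes |

The proof is in Appendix C. For part (b), we show that symmetry of $x^*$ forces the position–force and force–force correlation functions to be proportional. Their initial slopes then show that the curvature of the trap has zero variance.

## V. Optimal control in viscous liquids

The mechanism is easiest to see for $d=1$ and $n=0$, where $F=\gamma v$. Symmetry of the force makes $v+\check v$ constant, whereas symmetry of the trajectory requires $v=\check v$. Both can hold only at constant speed, as in the harmonic solution [1].

In an anharmonic trap the optimal speed varies. Let $F_1$ be the part of the optimal force that is linear in $L$. Appendix D shows that, with the temperature restored,

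$$
\lim_{t_f\to0}\frac{\dot F_1}{L}
=\frac{\pi(V'')\,\pi\big(V''^{\,3}+k_BT\,V'''^{\,2}\big)-\pi(V''^{\,2})^2}{2\gamma\,\pi(V''^{\,2})}. \tag{11}
$$

The right-hand side vanishes for a harmonic trap. By the Cauchy–Schwarz inequality it is positive for every convex anharmonic trap, so the particle speeds up during a short optimal protocol. The prediction involves only the friction and equilibrium averages.

## VI. Conclusion & Outlook

Time-reversal asymmetry measures the excess work in two nonlinear regimes. These are convex traps in passive linear media at arbitrary displacement, up to a noise term, and overdamped nonlinear media under weak driving. The symmetry of the mean force persists in both, whereas the joint symmetry of protocol and position requires a harmonic trap. A numerical search that enforces symmetry of the position in an anharmonic trap can therefore miss the minimum work by a fixed fraction.

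Our constants depend on the duration, and the curvature bounds exclude, for example, a purely quartic trap. Theorems 2 and 3 do not include inertia. Strong driving through a nonlinear medium remains open.

---

In the appendices, $c$ and $C$ are positive constants that do not depend on the protocol or on $L$. The symbol $\asymp$ means equality up to such constant factors.

## Appendix A: Proof of Theorem 1

### 1. The work in terms of the mean velocity

Let $\mathcal Gv(t)=\gamma v(t)+\int_0^t\Gamma(t-s)v(s)\,ds$. Averaging Eq. (3) gives $F=m\dot v+\mathcal Gv$, so $F_d=\mathcal Gv$.

Put $\tilde X=X-x$. Since $\nabla V$ is Lipschitz, the variance of $\nabla V(X-b)$ is at most $\kappa_+^2\langle|\tilde X|^2\rangle$ for every $b$. Subtract the averaged equation from Eq. (3), and write the memory term as

$$
\Gamma(0)\tilde X_t-\Gamma(t)\tilde X_0+\int_0^t\dot\Gamma(t-s)\tilde X_s\,ds .
$$

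Integration in time and Gronwall's inequality give $\langle|\tilde X_t|^2\rangle\le C\epsilon$ for all protocols. If $m>0$, the velocity variance obeys the same bound. Hence, uniformly in $b$,

$$
\langle\nabla V(X-b)\rangle=\nabla V(x-b)+O(\sqrt\epsilon),\qquad
\langle V(X-b)\rangle=V(x-b)+O(\epsilon). \tag{A1}
$$

If $m>0$, the integrand in Eq. (1) is $\langle\nabla V(X-\lambda)\cdot u\rangle$ with $u=\dot X$. If $m=0$, it has the same form with $u$ the drift of $X$, plus the Itô term $(\theta/\gamma)\langle\operatorname{tr}\nabla^2V\rangle$. In both cases $u$ has mean $v$ and variance $O(\epsilon)$. The integrand is therefore $-F\cdot v+O(\epsilon)$, and

$$
W=J[v]+\tfrac m2|v(t_f)|^2+O(\epsilon),\qquad
J[v]=(v,\mathcal Gv)+V\Big(\int_0^{t_f}\!v\,dt-L\Big)-V(0). \tag{A2}
$$

### 2. Asymmetry and distance from the minimizer

By passivity and convexity, the Hessian of $J$ on $L^2$ lies between $2\gamma$ and $C$. Thus $J$ has a unique minimizer $v^*$, and

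$$
J[v]-J[v^*]\asymp\|v-v^*\|^2\asymp\|\nabla J[v]\|^2 . \tag{A3}
$$

Because $\Gamma$ is a symmetric matrix, the adjoint of $\mathcal G$ is $\mathcal G^\dagger v=(\mathcal G\check v)^\vee$. It follows that $J[\check v]=J[v]$, so $v^*=\check v^*$ and $\|v-\check v\|\le2\|v-v^*\|$. It also follows that

$$
\nabla J[v]=r+\big(\mathcal G(\check v-v)\big)^\vee,\qquad
r=F_d+\check F_d+\nabla V(x(t_f)-L). \tag{A4}
$$

Equations (A3) and (A4) give

$$
J[v]-J[v^*]\asymp\|v-\check v\|^2+\|r\|^2 . \tag{A5}
$$

By Eq. (A1), $r=F_d+\check F_d-F_f+O(\sqrt\epsilon)$.

### 3. The value of the infimum

Equation (A2) gives $W^*\ge J[v^*]-C\epsilon$. For the opposite bound, take a smooth $w$ with compact support in $(0,t_f)$, and put $y(t)=\int_0^tw$. Since $\nabla V$ is a diffeomorphism, the equation

$$
-\nabla V(y-\lambda)=m\dot w+\mathcal Gw
$$

defines a protocol. By Eq. (A1), its mean trajectory satisfies

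$$
m(\dot v-\dot w)+\mathcal G(v-w)=O(|x-y|+\sqrt\epsilon),
$$

with zero initial data. Gronwall's inequality gives $\sup|v-w|\le C\sqrt\epsilon$, with $C$ independent of $w$. Hence

$$
W\le J[v^*]+C\|w-v^*\|^2+C\epsilon .
$$

Such functions $w$ are dense in $L^2$, so $W^*=J[v^*]+O(\epsilon)$. Together with Eqs. (A2) and (A5), this proves Eq. (5).

If $V$ is quadratic, the first relation in Eq. (A1) is exact and $\tilde X$ does not depend on the protocol. The error in Eq. (A2) is then a constant, which cancels from $W-W^*$. Also $v=w$ in the last step. No error term remains. ∎

*Remark.* Suppose noise-free processes are parametrized by their trajectories, as in Ref. [3]. Then the exact equivalence needs only $\gamma\ge0$, an integrable $\Gamma$, and $(v,\mathcal Gv)>0$ for $v\neq0$. Indeed, $J$ is still continuous and strictly convex. By density, a process is optimal exactly when $\nabla J[v]=0$ and $mv(t_f)=0$. Uniqueness of the minimizer and Eq. (A4) show that $\nabla J[v]=0$ is equivalent to $v=\check v$ and $r=0$.

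## Appendix B: Proof of Theorem 2

### 1. Preliminaries

Let $\mathcal L_b$ be the generator of Eq. (6) for a trap held at $b$, and put $\mathcal L=\mathcal L_0$. We use the following standard facts [10,11]. The measure $\pi$ has Gaussian tails. The operator $\mathcal L$ is self-adjoint in $L^2(\pi)$, with $\pi(O_1\mathcal LO_2)=-\pi(\nabla O_1\cdot M\nabla O_2)$. On functions of mean zero, $-\mathcal L\ge\mu_0>0$.

Put $f=\nabla V(X)$, and let $M_X$ be the $XX$ block of $M$. Integration by parts gives $\pi(f)=0$ and $\bar\kappa=\pi(ff^{\mathsf T})>0$. Define

$$
\Omega=\pi(\nabla^2V\,M_X\nabla^2V)
=\bar\kappa M_X\bar\kappa+\pi\big[(\nabla^2V-\bar\kappa)M_X(\nabla^2V-\bar\kappa)\big]>0 . \tag{B1}
$$

Let $\Delta_b=V(X-b)-V(X)$ and

$$
\ell(z,b)=-\mathcal L_b\Delta_b=\nabla\Delta_b\cdot M\nabla\Delta_b-\mathcal L\Delta_b .
$$

Applying Itô's formula to $V(X)$ turns Eq. (1) into

$$
W=\langle\Delta_L(Z_{t_f})\rangle+\int_0^{t_f}\langle\ell(Z_t,\lambda(t))\rangle\,dt . \tag{B2}
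$$

The second and third $z$-derivatives of $\Delta_b$ are bounded by $C\min(1,|b|)$. We thus have

$$
|\nabla\Delta_b|\le C|b|,\qquad |\nabla_z\ell(z,b)|\le C|b|(1+|z|). \tag{B3}
$$

On the torus, $|z|$ stands for $|X|$ in such growth bounds. Furthermore,

$$
q(b):=\pi(\ell(\cdot,b))=\pi(\nabla\Delta_b\cdot M\nabla\Delta_b)\ge c|b|^2 . \tag{B4}
$$

For small $b$ this follows from $q(b)=b\cdot\Omega b+O(|b|^3)$. For large $b$ it follows from convexity outside a ball, which gives $b\cdot[\nabla V(X)-\nabla V(X-b)]\ge c|b|^2-C|b|$. In between, $q$ is continuous and positive, since $\Delta_b$ cannot be constant for a confining $V$ and $b\ne0$.

Finally, run two protocols with the same noise and initial state. Gronwall's inequality gives

$$
|Z_t^\lambda-Z_t^{\lambda'}|\le C\int_0^t|\lambda-\lambda'| . \tag{B5}
$$

In particular, $W$ is $L^2$-continuous on uniformly bounded sets of protocols. With $a(t)=\int_0^t|\lambda|$, comparison with $\lambda'=0$ yields

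$$
|\langle\ell(Z_t,b)\rangle-q(b)|\le C|b|\,a(t)\,(1+a(t)). \tag{B6}
$$

### 2. Cheap protocols have small norm

First let $\lambda$ be a step function. Write $\rho_t$ for the law of $Z_t$, and let $\pi_b\propto e^{-U_b}$. Between jumps, the relative entropy $\mathrm{KL}(\rho_t|\pi_{\lambda(t)})$ decreases at the rate

$$
I=\langle g\cdot Mg\rangle,\qquad g=\nabla\log(\rho_t/\pi_{\lambda(t)})
$$

by de Bruijn's identity [10]. At a jump it changes by the work done, because the partition function does not depend on $b$. Hence

$$
W=\int_0^{t_f}I\,dt+\mathrm{KL}(\rho_{t_f}|\pi_L)\ge\int_0^{t_f}I\,dt .
$$

Integration by parts gives

$$
\langle\ell(Z_t,\lambda(t))\rangle=\langle g\cdot M\nabla\Delta_{\lambda(t)}\rangle\le C|\lambda(t)|\sqrt I .
$$

With Eqs. (B4) and (B6), this yields

$$
W\ge c\|k\|^2,\qquad k=\big(|\lambda|-Ca(1+a)\big)_+ .
$$

By approximation, this inequality holds for all protocols.

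Now $\dot a\le k+Ca(1+a)$. As long as $a\le1$, Gronwall's inequality gives $a\le C\sqrt W$. For small $W$, therefore, $a$ never reaches $1$, and

$$
\|\lambda\|^2\le CW . \tag{B7}
$$

The protocol $\lambda=0$ costs $\pi(\Delta_L)\le C|L|^2$, so $W^*\le C|L|^2$. Call a protocol *competitive* if $W\le W^*+|L|^2$. For small $L$, competitive protocols satisfy $\|\lambda\|\le C|L|$.

### 3. Expansion of the work

Let $|\lambda|\le1$ and $|L|\le1$. The noise is additive, and all derivatives of the drift in $(z,b)$ are bounded. We may therefore differentiate $Z_t$ pathwise with respect to $\lambda$ in bounded directions $h_i$. By Gronwall's and Hölder's inequalities, the first three derivatives are bounded by

$$
C\|h_1\|,\qquad C\|h_1\|\|h_2\|,\qquad C\|h_1\|\|h_2\|\|h_3\|_\infty .
$$

The derivatives of $\ell$ and $\Delta$ in $(z,b)$ are $O(1+|z|)$. By Eq. (B2), the third derivative of $W$ in directions $(h_i,l_i)$ of $(\lambda,L)$ is therefore at most

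$$
C(\|h_1\|+|l_1|)(\|h_2\|+|l_2|)(\|h_3\|_\infty+|l_3|).
$$

At $b=0$, both $\Delta$ and $\ell$ vanish, and their $b$-derivatives $-f$ and $\mathcal Lf$ have mean zero. So the Taylor expansion of $W$ at $(\lambda,L)=(0,0)$ starts with a quadratic term $W_2$. The derivatives in $\lambda$ obey

$$
\begin{aligned}
|(W-W_2)'h|&\le C(\|\lambda\|_\infty+|L|)^2\|h\|,\\
|(W-W_2)''(h,h)|&\le C(\|\lambda\|_\infty+|L|)\|h\|^2 .
\end{aligned} \tag{B8}
$$

Let $\phi=\langle f\rangle=\bar\kappa\xi$, and let $x_1,\phi_1$ be the parts of $x,\phi$ that are linear in $\lambda$. The same derivative bounds, applied also to $\dot\phi=\langle\mathcal L_{\lambda(t)}f\rangle$, give

$$
|x-x_1|\le C\|\lambda\|^2,\qquad
|\dot\phi-\dot\phi_1|+|F-\bar\kappa\lambda+\phi_1|\le C\big(|\lambda(t)|^2+\|\lambda\|^2\big). \tag{B9}
$$

The bound for $F$ also holds for $F_f$, with $L$ in place of $\lambda(t)$.

Introduce the correlation matrices

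$$
\Psi(t)=\pi\big[(e^{t\mathcal L}f)f^{\mathsf T}\big],\qquad
\Phi(t)=\pi\big[(e^{t\mathcal L}X)f^{\mathsf T}\big].
$$

By the spectral theorem, $K(t)=\int e^{-\mu t}\sigma_K(d\mu)$ for $K=\Psi,\Phi$, with matrix measures on $[\mu_0,\infty)$. The measure $\sigma_\Psi$ is symmetric and positive semidefinite. Since $\mathcal Lf\in L^2(\pi)$, both $\int\mu^2|\sigma_\Psi|(d\mu)$ and $\int\mu|\sigma_\Phi|(d\mu)$ are finite. Integration by parts gives

$$
\Psi(0)=\bar\kappa,\quad\Psi'(0)=-\Omega,\quad\Phi(0)=\mathbb 1,\quad\Phi'(0)=-M_X\bar\kappa . \tag{B10}
$$

For a component $O$ of $X$ or $f$, Duhamel's formula reads

$$
\langle O(Z_t)\rangle=-\int_0^t\big\langle(\nabla\Delta_{\lambda(s)}\cdot M\nabla e^{(t-s)\mathcal L}O)(Z_s)\big\rangle\,ds .
$$

Its linear part is

$$
x_1(t)=-\int_0^t\Phi'(t-s)\lambda(s)\,ds,\qquad
\phi_1(t)=-\int_0^t\Psi'(t-s)\lambda(s)\,ds . \tag{B11}
$$

Thus $\dot\phi_1=\mathcal R\lambda$, where

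$$
\mathcal R\lambda(t)=\Omega\lambda(t)-\int_0^t\Psi''(t-s)\lambda(s)\,ds .
$$

Linearizing $\dot\phi=\langle\mathcal L_{\lambda}f\rangle$ also gives $\dot\phi_1=\Omega\lambda+\langle\mathcal Lf\rangle_1$, where the subscript again marks the linear part. The quadratic part of $\langle\ell\rangle$ is $\lambda\cdot\Omega\lambda+\lambda\cdot\langle\mathcal Lf\rangle_1=\lambda\cdot\dot\phi_1$. That of $\langle\Delta_L\rangle$ is $\frac12L\cdot\bar\kappa L-L\cdot\phi_1(t_f)$. Therefore

$$
W_2=\tfrac12L\cdot\bar\kappa L+(\lambda-L,\mathcal R\lambda). \tag{B12}
$$

### 4. The quadratic problem

The symmetric part of $\mathcal R$ has the Fourier symbol

$$
\int\frac{\mu\omega^2}{\mu^2+\omega^2}\,\sigma_\Psi(d\mu),
$$

which is positive definite for $\omega\ne0$. Hence $(h,\mathcal Rh)>0$ for $h\ne0$. Since $\mathcal R-\Omega$ is compact on $L^2(0,t_f)$ and $\Omega>0$, it follows that $(h,\mathcal Rh)\asymp\|h\|^2$.

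So $W_2$ has a unique minimizer $\lambda^0=\Lambda(t)L$. The matrix $\Lambda$ solves

$$
2\Omega\Lambda(t)=\int_0^{t_f}\Psi''(|t-s|)\Lambda(s)\,ds-\Psi'(t_f-t). \tag{B13}
$$

As $\Psi''$ is bounded and of bounded variation, $\Lambda$ is bounded and Lipschitz.

The adjoint of $\mathcal R$ is $\mathcal R^\dagger h=(\mathcal R\check h)^\vee$. Consequently $W_2$ is invariant under $\lambda\mapsto L-\check\lambda$, and $\lambda^0$ is symmetric. With $h=\lambda-\lambda^0$ and $e=\lambda+\check\lambda-L$, the gradient of $W_2$ is

$$
(\mathcal R+\mathcal R^\dagger)h=\dot\phi_1-(\dot\phi_1)^\vee+(\mathcal Re)^\vee .
$$

Taking $h=0$ shows that $\phi_1$ is symmetric for $\lambda^0$. Both $e$ and $\dot\phi_1-(\dot\phi_1)^\vee$ are therefore bounded linear functions of $h$. The last identity gives the reverse bound, so

$$
\|e\|+\|\dot\phi_1-(\dot\phi_1)^\vee\|\asymp\|h\| . \tag{B14}
$$

### 5. The exact problem

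Let $\mathcal B$ be the set of protocols with $|\lambda|\le\delta$. Choose $\delta$ small, and then $L_0$ much smaller than $\delta$, so that $\lambda^0\in\mathcal B$. By Eq. (B8), $W$ is strongly convex on $\mathcal B$ in the $L^2$ norm. It is also continuous, and $\mathcal B$ is closed and convex. So $W$ has a unique minimizer $\lambda^*$ in $\mathcal B$.

Equation (B8) also gives $|W'[\lambda^0]h|\le C|L|^2\|h\|$. Taylor's formula then yields, on $\mathcal B$,

$$
c\|h\|^2-C|L|^4\le W[\lambda]-W[\lambda^0]\le C\|h\|^2+C|L|^4 . \tag{B15}
$$

In particular, $W[\lambda^*]=W[\lambda^0]+O(|L|^4)$ and $\|\lambda^*-\lambda^0\|\le C|L|^2$.

Now let $\lambda$ be any competitive protocol. Put $\mathcal S=\{t:|\lambda(t)|>\delta\}$, and let $\bar\lambda\in\mathcal B$ equal $0$ on $\mathcal S$ and $\lambda$ elsewhere. We compare Eq. (B2) for these two protocols, using $\|\lambda\|\le C|L|$.

- By Eqs. (B4) and (B6), the set $\mathcal S$ contributes at least $\int_{\mathcal S}(c|\lambda|^2-C|L||\lambda|)$ to $W[\lambda]$. It contributes nothing to $W[\bar\lambda]$.
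- By Eqs. (B3) and (B5), the remaining terms differ by at most $C|L|\int_{\mathcal S}|\lambda|$.

On $\mathcal S$ we have $|\lambda|\le|\lambda|^2/\delta$. For small $L_0/\delta$ we conclude that

$$
W[\lambda]\ge W[\bar\lambda]+c\|\lambda-\bar\lambda\|^2 .
$$

Thus $\lambda^*$ is the unique global minimizer, and every competitive protocol satisfies

$$
W-W^*\ge c\|\lambda-\lambda^0\|^2-C|L|^4 . \tag{B16}
$$

Symmetry of $\lambda^0$ gives $\|\lambda^0\|\ge c|L|$. Equation (B7), applied to $\lambda^*$, then gives $W^*\ge c|L|^2$. This proves (a).

On $\mathcal B$, the errors in Eq. (B9) have norm at most $C(\delta\|h\|+|L|^2)$. For small $\delta$, Eq. (B14) therefore gives

$$
c\|h\|-C|L|^2\le A_2^{1/2}\le C\|h\|+C|L|^2 .
$$

Together with Eq. (B15), this proves (b).

For $\lambda^*$ we have $\|h\|\le C|L|^2$. By Eq. (B9), the optimal $\lambda$, $\phi$ and $F$ lie within $C|L|^2$ in norm of the symmetric functions $\lambda^0$, $\phi_1[\lambda^0]$ and $\bar\kappa\lambda^0-\phi_1[\lambda^0]$. The same holds for their final values. This proves (c). ∎

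## Appendix C: Proof of Theorem 3

### 1. Proof of: Symmetry of $\lambda$ ⇒ harmonic trap

Let $m=\epsilon=0$. Then $\lambda-x=j(F)$, where $j(p)=-(\nabla V)^{-1}(-p)$ is $C^1$ and $j(0)=0$.

The minimizer of $J$ solves $(\mathcal G+\mathcal G^\dagger)v^*=F_f$, so it is continuous. It is realized by a unique protocol, which is continuous on $(0,t_f)$. Every $p\in\mathbb R^d$ occurs as $F_f$: solve $(\mathcal G+\mathcal G^\dagger)v=p$ and take $L=\int v\,dt+j(p)$.

By Theorem 1, the optimal $x$ and $F$ are symmetric. If $\lambda$ is symmetric too, evaluation at $t_f/2$ gives $2j(p/2)=j(p)$. If this holds for all $p$, then

$$
j(p)=\lim_{k\to\infty}2^kj(2^{-k}p)=j'(0)p .
$$

So $V$ is quadratic. The converse is part of Theorem 1. This proves (a).

### 2. Proof of: Symmetry of $x$ ⇒ harmonic trap

Extend $\Lambda$ by $0$ for $t<0$ and by $\mathbb 1$ for $t>t_f$. Then $\nu=d\Lambda$ is a finite matrix measure on $[0,t_f]$. It has total mass $\mathbb 1$ and is invariant under $t\mapsto t_f-t$. For a kernel $K$, put

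$$
u_K(t)=\int K(|t-s|)\,\nu(ds),\qquad t\in\mathbb R,
$$

so that $u_K(t_f-t)=u_K(t)$.

For the protocol $\lambda^0$, integration by parts in Eq. (B11) gives

$$
x_1(t)=\int_{[0,t]}[\Phi(0)-\Phi(t-s)]\,\nu(ds)L .
$$

Adding the reflected expression, we obtain on $[0,t_f]$

$$
x_1+\check x_1-x_1(t_f)=[u_\Phi(0)-u_\Phi]L . \tag{C1}
$$

The same identity holds for $\phi_1$ and $\Psi$. Since $\phi_1$ is symmetric, $u_\Psi$ is constant on $[0,t_f]$. This optimality condition is familiar from optimal trade execution [12,13].

Let $\mathcal N$ be the subspace of all $L$ for which Eq. (C1) vanishes identically. We suppose that $\mathcal N=\mathbb R^d$, so that $u_\Phi$ is also constant on $[0,t_f]$, and we show that $V$ is quadratic. The argument is of Wiener–Hopf type.

*Step 1: Laplace transforms.* Define

$$
N(s)=\int e^{-st}\nu(dt),\qquad
P_K(s)=\int\frac{\mu}{\mu+s}\,\sigma_K(d\mu)N(\mu),
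$$

$$
S_K(s)=\int\Big(\frac{\mu}{\mu-s}-\frac{\mu}{\mu+s}\Big)\sigma_K(d\mu).
$$

The function $P_K$ is holomorphic off $(-\infty,-\mu_0]$, and $S_K$ is odd. Both are bounded by $C/|\mathrm{Im}\,s|$. For $\mathrm{Re}\,s>-\mu_0$,

$$
P_K(s)=\int_{-\infty}^0e^{st}u_K'(t)\,dt,
$$

and in particular $P_K(0)=u_K(0)$.

The two-sided Laplace transform of $u_K'$ is $S_KN$. If $u_K$ is constant on $[0,t_f]$, only the two outer half-lines contribute to it, and reflection symmetry gives

$$
S_K(s)N(s)=P_K(-s)-e^{-st_f}P_K(s). \tag{C2}
$$

This holds for $|\mathrm{Re}\,s|<\mu_0$, and by analytic continuation for all nonreal $s$.

*Step 2: $P_\Psi(s)$ is invertible for real $s\ge0$.* For $t\in[0,t_f]$ we have

$$
\int_0^\infty e^{-sr}u_\Psi'(t-r)\,dr=e^{-st}P_\Psi(s).
$$

Suppose $P_\Psi(s)b=0$ for a real vector $b$. Apply this identity to $b$ and integrate against $\nu(dt)b$. The real part of Parseval's formula gives

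$$
0=\int\frac{\omega^2}{s^2+\omega^2}\,(N(i\omega)b)^\dagger
\Big[\int\frac{2\mu\,\sigma_\Psi(d\mu)}{\mu^2+\omega^2}\Big]N(i\omega)b\;d\omega .
$$

The bracket is positive definite and integrable in $\omega$. Hence $N(i\omega)b\equiv0$, and $b=N(0)b=0$.

We can therefore define $G=\Phi-\alpha\Psi$ with $\alpha=P_\Phi(0)P_\Psi(0)^{-1}$. Then Eq. (C2) holds for $G$, and $P_G(0)=0$.

*Step 3: Separating the two ends of the interval.* For a complex unit vector $b$,

$$
|\mathrm{Im}\,b^\dagger S_\Psi(s)b|
=|\mathrm{Im}\,s|\int\Big(\frac{\mu}{|\mu-s|^2}+\frac{\mu}{|\mu+s|^2}\Big)b^\dagger\sigma_\Psi(d\mu)b
\ge\frac{c\,|\mathrm{Im}\,s|}{(1+|s|)^2}.
$$

Here we used that $\sigma_\Psi$ gives positive definite mass to some bounded interval. So $R=S_GS_\Psi^{-1}$ is even and holomorphic off the real axis, with

$$
|R(s)|\le C(1+|s|)^2/|\mathrm{Im}\,s|^2 . \tag{C3}
$$

Put $Q=RP_\Psi-P_G$. Equation (C2) for $\Psi$ and for $G$ gives $Q(s)=e^{st_f}Q(-s)$. Thus $Q(s)/s^2$ is bounded on $\mathrm{Im}\,s\ge1$, and it decays exponentially along $s=t+i$ as $t\to-\infty$.

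A bounded holomorphic function $\psi\not\equiv0$ on this half-plane satisfies [14]

$$
\int\frac{\log|\psi(t+i)|}{1+t^2}\,dt>-\infty .
$$

Exponential decay makes this integral diverge. So every entry of $Q$ vanishes on the half-plane. By continuation and the relation between $Q(s)$ and $Q(-s)$, we get $Q=0$ for all nonreal $s$.

*Step 4: Liouville's theorem.* By Steps 2 and 3, $R=P_GP_\Psi^{-1}$ extends holomorphically across $[0,\infty)$, with $R(0)=0$. Being even, $R$ is entire.

On the circle $|s|=r$ we have $|s^2-r^2|=2r|\mathrm{Im}\,s|$. Equation (C3) and the maximum principle give

$$
|(s^2-r^2)^2R(s)|\le4Cr^2(1+r)^2\qquad\text{for }|s|\le r .
$$

Letting $r\to\infty$ at fixed $s$ shows that $R$ is bounded. Hence $R\equiv R(0)=0$ and $S_G=0$. Since $S_G(i\omega)/(i\omega)$ is the Fourier transform of $G(|t|)$, it follows that $\Phi=\alpha\Psi$.

By Eq. (B10), the values at $t=0$ give $\alpha=\bar\kappa^{-1}$, and the slopes give $\Omega=\bar\kappa M_X\bar\kappa$. Equation (B1) now forces $\nabla^2V\equiv\bar\kappa$. So $V$ is quadratic.

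### 3. The cost of enforcing the symmetry

If $V$ is not quadratic, we have shown that $\mathcal N\ne\mathbb R^d$. Fix a direction outside $\mathcal N$, and let constants depend on it. For $L$ in this direction, the function in Eq. (C1) has norm at least $c|L|$.

By Eqs. (B5) and (B9), every protocol satisfies

$$
\sup_t|x-x_1[\lambda^0]|\le C\|\lambda-\lambda^0\|+C|L|^2 .
$$

For $\lambda^*$ the right-hand side is $O(|L|^2)$, which proves Eq. (10).

If instead $x$ is symmetric, the same inequality forces $\|\lambda-\lambda^0\|\ge c|L|$ for small $L$. For a competitive protocol, Eq. (B16) then gives $W-W^*\ge c|L|^2$. For any other protocol this holds by definition. Since $W^*\le C|L|^2$, part (b) follows. ∎

## Appendix D: Short protocols in a viscous liquid

Let $d=1$, $n=0$ and $M=1/\gamma$. As $t_f\to0$, Eq. (B13) gives $\Lambda\to\frac12$ uniformly.

Now differentiate that equation. The derivative of the integral is bounded by $2\|\Lambda\|_\infty[\Psi''(0)-\Psi''(t_f)]$, which tends to zero. Hence $\dot\Lambda\to\Psi''(0)/(2\Omega)$. Since $F_1=\bar\kappa\lambda^0-\phi_1$,

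$$
\frac{\dot F_1}{L}=\bar\kappa\dot\Lambda-\mathcal R\Lambda\;\longrightarrow\;\frac{\bar\kappa\Psi''(0)-\Omega^2}{2\Omega}.
$$

Here $\Omega=\pi(V''^{\,2})/\gamma$. Integration by parts gives

$$
\gamma^2\Psi''(0)=\pi\big[(V'''-V'V'')^2\big]=\pi(V'''^{\,2}+V''^{\,3}).
$$

Restoring $k_BT$ yields Eq. (11).
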